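# A globally convergent Newton method with logarithmic cost per geodesic arc for monotone affine variational inequality problems over symmetric cones

Claude

*Autonomous unpublished manuscript*

**Keywords:** Second-order cone; Symmetric cone; Variational inequality; Central path; Strict complementarity; Modified Newton method

**Abstract.** The Karush–Kuhn–Tucker system of a monotone affine variational inequality over an \(m\)-dimensional symmetric cone is assumed to be solvable and is rewritten in terms of a subspace and a group orbit. A modified Newton method is shown to cross every arc of the central path that stays within a factor \(\rho\) of a geodesic in a number of iterations logarithmic in the length of the arc. The constant is polynomial in \(m\), \(\rho\) and a measure of the starting point. No strict complementarity, nondegeneracy, uniqueness or error bound is required. From a feasible central start, the method reaches the mean gap \(\varepsilon\) in \(\mathrm{poly}(m,1/\beta)\,k\log\log(1/\varepsilon)\) iterations whenever some polygonal curve with \(k\) segments does so in the wide neighborhood with parameter \(\beta\). From such a start it never needs more than \(C(m)\log\log(1/\varepsilon)\) iterations, whatever the data. Exact arithmetic, including spectral operations, is assumed.

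## 1. Introduction

Fischer–Burmeister (FB) operators turn the Karush–Kuhn–Tucker (KKT) conditions of a cone constrained variational inequality into equations to which Newton's method can be applied, see [1,2]. Sun and Zhang [3] obtained in this way a globally convergent method for second-order cone constraints, with a superlinear rate under strict complementarity and two regularity conditions. They also gave a smooth reformulation, based on index sets, that dispenses with strict complementarity. They noted that it is hard to implement, and proposed to look for a smoothing Newton method instead.

Later Newton methods avoid strict complementarity by using second-order conditions and constraint qualifications [4–6]. Superlinear interior-point methods for semidefinite programming were first analyzed under strict complementarity, see for instance [7], and recent work uses the ramification of the central path and high-order predictors [8]. These rates are local, and the point at which they set in depends on the instance.

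For linear programming much more is known. Following Vavasis and Ye [9], Allamigeon, Dadush, Loho, Natura and Végh [10] found a method that, on every instance and along the whole path, is within a polynomial factor of every polygonal curve in a wide neighborhood of the central path; see also [11]. Their method selects subsets of the coordinates. A nonpolyhedral cone has a continuum of faces, and its central path may involve fractional powers that polygonal curves follow only slowly. We know of no comparable result for such cones.

In this paper, we prove one for all symmetric cones, and we compete with geodesic arcs as well as segments.

Let \(\mathbb V\) be a Euclidean Jordan algebra of dimension \(m\) and rank \(r\), with identity \(\mathbf 1\), inner product \(\langle u,v\rangle=\operatorname{tr}(u\cdot v)\) and cone of squares \(\mathcal K\). Products of second-order cones and semidefinite cones are the main examples. The problem is to find \(x\in C\) such that
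\[
\langle F(x),y-x\rangle\ge0\quad\forall y\in C,\qquad C=\{x\in\mathbb R^n: h(x)=0,\ -g(x)\in\mathcal K\}. \tag{1.1}
\]
With \(R(x,\mu,\lambda,s)=\big(F(x)+Jh^T\mu+Jg^T\lambda,\ h(x),\ s+g(x)\big)\), its KKT system is
\[
R(x,\mu,\lambda,s)=0,\qquad \phi_{FB}(\lambda,s):=\lambda+s-\sqrt{\lambda^2+s^2}=0. \tag{1.2}
\]
The second equation means \(\mathcal K\ni\lambda\perp s\in\mathcal K\). **Throughout, \(F,g,h\) are affine, \(F\) is monotone, and (1.2) has a solution \((x^*,\mu^*,\lambda^*,s^*)\).**

Take any starting point with \(\lambda^0\in\operatorname{int}\mathcal K\) and \(s^0=(\lambda^0)^{-1}\), and let \(R^0\) be its residual. Put
\[
\kappa=\langle\lambda^0,s^*\rangle+\langle\lambda^*,s^0\rangle,\qquad \nu=1+8r+6\kappa .
\]
If \(R^0=0\), monotonicity gives \(\kappa\le r\). If \(\lambda^*\preceq\lambda^0\) and \(s^*\preceq s^0\), then \(\kappa\le2r\).

The central path \((\lambda(\theta),s(\theta))\), \(\theta\ge0\), is defined by
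\[
R(x,\mu,\lambda,s)=\tau R^0\ \text{ for some }x,\mu,\qquad \lambda\in\operatorname{int}\mathcal K,\quad s=\tau\lambda^{-1},\quad \tau=e^{-2\theta}. \tag{1.3}
\]
Its points are zeros of the smoothed FB operator \(\lambda+s-\sqrt{\lambda^2+s^2+2\tau\mathbf 1}\).

Let \(\mathcal G_0\) be the identity component of the automorphism group of \(\mathcal K\). We call an interval \(I\) **\(\rho\)-geodesic** if there are \(G\in\mathcal G_0\) and \(w\in\mathbb V\) with
\[
\rho^{-1}G\exp(\theta w)\preceq\lambda(\theta)\preceq\rho\,G\exp(\theta w),\qquad\theta\in I. \tag{1.4}
\]

Our main result, Theorem 4.1, says that one algorithm crosses every such interval in \(\mathrm{poly}(m,\nu,\rho)\log(2+|I|)\) iterations, without knowing \(I,G,w,\rho\) or \(\nu\). Short-step methods need a number of steps proportional to the Riemannian length [12]. Our bound does not depend on the gaps between the spectral values of \(w\), which can be exponentially small. The comparison with polygonal curves is Theorem 4.2, and the bound that is uniform in the data is Theorem 4.3.

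In what follows, \(u\preceq v\) means \(v-u\in\mathcal K\), and \(L_uv=u\cdot v\). For matrices, \(\|\cdot\|\) is the operator norm and \(\|\cdot\|_F\) the Frobenius norm. The letter \(c\) denotes absolute constants. Real arithmetic, comparisons, spectral decompositions, and matrix exponentials and logarithms count as exact operations.

## 2. Preliminaries

The following facts can be found in [13,14].

**Proposition 2.1.**

(a) \(\mathcal G_0\) is closed under transposition, and \((Gy)^{-1}=G^{-T}y^{-1}\) for \(G\in\mathcal G_0\), \(y\in\operatorname{int}\mathcal K\).

(b) Its Lie algebra consists of the maps \(L_u+D\), where \(u\in\mathbb V\) and \(D\) is a derivation. Here \(L_u\) is symmetric, \(D\) is skew-symmetric and \(D\mathbf 1=0\). Also \(\|L_u\|\le\|u\|\) and \(e^{L_u}\mathbf 1=\exp u\).

(c) Each \(G\in\mathcal G_0\) has a polar decomposition \(G=Qe^{L_u}\), with \(Q\in\mathcal G_0\) orthogonal and \(Q\mathbf 1=\mathbf 1\). We have \(\rho^{-1}\mathbf 1\preceq G\mathbf 1\preceq\rho\mathbf 1\) if and only if \(\|G^{\pm1}\|\le\rho\). The matrix \(GG^T\) is a fixed quadratic function of \(G\mathbf 1\).

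(d) If \(y\in\mathcal K\) and \(z\in\operatorname{int}\mathcal K\), then \(\|y\|\le\operatorname{tr}y\) and \(y\preceq\langle y,z^{-1}\rangle z\). Inversion reverses the order on \(\operatorname{int}\mathcal K\), and the square root preserves it on \(\mathcal K\).

Let \(\mathbb E=\mathbb V\times\mathbb V\times\mathbb R^2\), of dimension \(N=2m+2\). Let \(\mathcal G\) be the group of matrices \(\operatorname{diag}(G,G^{-T},1,1)\), \(G\in\mathcal G_0\), and let \(\mathfrak g\) be its Lie algebra. Put
\[
\bar z=(\mathbf 1,\mathbf 1,1,1),\qquad U_u=\operatorname{diag}(L_u,-L_u,0,0),\qquad H=\operatorname{diag}(0,0,1,-1).
\]
Then \(H\) commutes with \(\mathcal G\). The symmetric part of any \(Z\in\mathfrak g\) is some \(U_u\), and \(Z\bar z=U_u\bar z=(u,-u,0,0)\).

For symmetric \(W\), the map \(A\mapsto[W,A]=WA-AW\) is self-adjoint in the Frobenius inner product. We call its eigenvalues *frequencies*. Every matrix has an orthogonal decomposition \(A=\sum_\alpha A_\alpha\) with
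\[
e^{zW}Ae^{-zW}=\sum_\alpha e^{z\alpha}A_\alpha .
\]
Frequencies add under multiplication and change sign under transposition. If \(W\in H+\mathfrak g\) and \(A\in\mathfrak g\), then every \(A_\alpha\) lies in \(\mathfrak g\). For such \(W\), let \(\mathfrak f(W,\sigma)\) be the subspace of \(\mathfrak g\) with frequencies \(|\alpha|>1/\sigma\).

The next two lemmas are special cases of Hadamard's three-lines theorem and of Kantorovich's theorem [15].

**Lemma 2.1.** If \(W_1,W_2\) are symmetric and \(S\) is invertible, then \(\log\|e^{zW_1}Se^{-zW_2}\|\) depends only on \(\operatorname{Re}z\) and is convex in it.

**Lemma 2.2.** Let \(K\ge1\), and let \(\Psi\) be a \(C^2\) map on the ball of radius \(1/K\) about \(0\) in a finite-dimensional normed space. Suppose that \(\|\Psi''\|\le K\) there, \(\|\Psi'(0)^{-1}\|\le K\), and \(\|\Psi(0)\|\le\eta\le1/(4K^3)\). Then \(\Psi\) has exactly one zero \(\hat Z\) of norm at most \(1/(2K^2)\). Moreover, \(\|\hat Z\|\le2K\eta\), and the Newton iterates from \(0\) satisfy \(\|Z_j-\hat Z\|\le4K\eta\,2^{-2^j}\).

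**Lemma 2.3.** Let \(W\in H+\mathfrak g\) be symmetric, \(E\in\mathfrak g\) and \(\sigma\|E\|_F\le1/100\). There are \(X,E'\in\mathfrak g\) with
\[
e^{-X}(W+E)e^X=W+E',\qquad\|X\|_F\le2\sigma\|E\|_F,\qquad\|E'\|_F\le2\|E\|_F,
\]
such that \(E'\) has only frequencies \(|\alpha|\le1/\sigma\).

**Proof.** Let \(\pi\) be the orthogonal projection onto \(\mathfrak f=\mathfrak f(W,\sigma)\). For \(Y\in\mathfrak f\) with \(\|Y\|_F\le2\|E\|_F\), let \(X\in\mathfrak f\) solve \([W,X]=Y\). Then \(\|X\|_F\le\sigma\|Y\|_F\). Expansion in commutators gives
\[
e^{-X}(W+E)e^X=W+Y+E+\Xi(Y),\qquad\|\Xi(Y)\|_F\le(e^{2\|X\|}-1)(\|Y\|_F+\|E\|_F)\le\|E\|_F .
\]
By Brouwer's theorem, some such \(Y\) satisfies \(Y=-\pi(E+\Xi(Y))\). Take \(E'=(I-\pi)(E+\Xi(Y))\). □

The last lemma says that a subspace moving under a symmetric one-parameter group is almost invariant, except near polynomially many times.

**Lemma 2.4.** Let \(W\) be symmetric, let \(\mathcal C\subseteq\mathbb E\) be a subspace, and let \(P(\theta)\) be the orthogonal projector onto \(e^{-\theta W}\mathcal C\). Every compact interval can be cut into at most \(N^2\) subintervals with the following property. If \([\theta-\ell,\theta+\ell]\) lies in one of them, then
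\[
\|e^{zW}P(\theta)e^{-zW}\|\le3N\qquad\text{for }|\operatorname{Re}z|\le\ell/(5N^3).
\]

**Proof.** Choose orthonormal coordinates with \(-W=\operatorname{diag}(\alpha_1,\dots,\alpha_N)\) and \(\alpha_1\le\dots\le\alpha_N\). Write \(e^{-\theta W}\mathcal C\) as the range of a matrix \(X(\theta)\) whose rows in an index set \(B\) form the identity, and index the columns by \(B\). While \(B\) is fixed, \(X_{vu}(\theta)\) is a constant multiple of \(e^{\theta(\alpha_v-\alpha_u)}\). At the left endpoint choose \(B\) with a largest minor, so that all entries have modulus at most \(1\).

Stage \(j=0,1,\dots\) begins with entries of modulus at most \(4^j\). It ends when some entry \(X_{vu}\) first reaches the modulus \(2\cdot4^j\). This entry has grown, so \(v>u\). Replace \(u\) by \(v\) in \(B\). We pivot on a largest entry, so the new entries have modulus at most \(4^{j+1}\). Each pivot increases the sum of the indices in \(B\). Hence there are at most \(N^2/4\) pivots, and all entries stay below \(2^{N^2}\) in modulus. The stages are the required subintervals.

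All maximal minors \(\Delta_J\) of \(X\) are therefore bounded by \(2^{2N^3}\). Using this bound at \(\theta\pm\ell\), with \(\alpha(J)=\sum_{i\in J}\alpha_i\), we get
\[
|\Delta_J(\theta)|\le2^{2N^3}e^{-\ell|\alpha(J)-\alpha(B)|}.
\]
By the Cauchy–Binet formula,
\[
P_{ij}=\frac{1}{\det(X^TX)}\sum_{|J|=|B|-1,\ i,j\notin J}\pm\Delta_{J\cup i}\Delta_{J\cup j},\qquad\det(X^TX)\ge1 .
\]
Thus \(|P_{ij}|\le e^{5N^3-\ell|\alpha_i-\alpha_j|}\). Since also \(|P_{ij}|\le1\),
\[
|P_{ij}|\le|P_{ij}|^{1/(5N^3)}\le e^{1-\ell|\alpha_i-\alpha_j|/(5N^3)}.
\]
So every entry of \(e^{zW}Pe^{-zW}\) has modulus at most \(e\) in the stated strip. □

## 3. Equation reformulation for the KKT conditions

Define the subspace
\[
\mathcal B=\{(\lambda,s,a,b)\in\mathbb E:\ JR\,(x,\mu,\lambda,s)+aR(0)=bR^0\text{ for some }x,\mu\},
\]
where \(JR\) is the linear part of \(R\). It contains \(z^*=(\lambda^*,s^*,1,0)\) and \(z^0=(\lambda^0,s^0,1,1)\). For its elements with \(a=b=0\),
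\[
\langle\lambda,s\rangle=\langle JF\,x,x\rangle\ge0. \tag{3.1}
\]

A *frame at time \(\theta\)* is a matrix \(T\in\mathcal Ge^{\theta H}\). We put \(\mathcal B_T=T^{-1}\mathcal B\) and call \(T\) *central* if \(\bar z\in\mathcal B_T\). By Proposition 2.1, the vectors \(e^{-\theta}T\bar z\) are exactly the vectors \((\lambda,\tau\lambda^{-1},1,\tau)\) with \(\lambda\in\operatorname{int}\mathcal K\). So (1.3) is equivalent to \(T\bar z\in\mathcal B\).

The centering step below is the geodesic Newton step of Permenter [16].

**Proposition 3.1.** Let \(T\) be a frame.

(a) For each \(z\in\mathbb E\) there is a unique \(u=:\mathcal N_Tz\in\mathbb V\) with \(z+U_u\bar z\in\mathcal B_T\). If the last two coordinates of \(z\) vanish, then \(\|\mathcal N_Tz\|\le\|z\|\).

(b) Put \(u=\mathcal N_T\bar z\) and \(\delta(T)=\|u\|\). If \(\delta(T)\le1/4\), the *centering step* \(T\mapsto Te^{U_u}\) satisfies \(\delta(Te^{U_u})\le2\delta(T)^2\). Repeated centering converges to a central frame \(T_\infty\) with \(\|(T^{-1}T_\infty)^{\pm1}\|\le e^{2\delta(T)}<2\).

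**Proof.** Consider the linear map
\[
\mathcal M(x,\mu,\lambda)=(JF\,x+Jh^T\mu+Jg^T\lambda,\ -Jh\,x,\ \lambda-Jg\,x).
\]
Its quadratic form is at least \(\|\lambda\|^2\). So \(\lambda=0\) on \(\ker\mathcal M^T\), and the range of \(\mathcal M\) contains every \((0,0,u)\). Hence \((\lambda,s,0,0)\mapsto\lambda+s\) maps \(\mathcal B\cap\{a=b=0\}\) onto \(\mathbb V\). It is injective by (3.1), and so \(\dim\mathcal B=m+2\).

Frames preserve \(\langle\lambda,s\rangle\). Therefore \(\mathcal B_T\) meets the \(m\)-dimensional space \(\{(u,-u,0,0)\}\) only in \(0\), and \(\mathcal N_T\) is well defined. For \(z=(y_1,y_2,0,0)\) we have \(\langle y_1+u,y_2-u\rangle\ge0\), that is, \(\|2u+y_1-y_2\|\le\|y_1+y_2\|\). This gives \(\|u\|\le\|z\|\).

For (b), the vector \(e^{-U_u}(I+U_u)\bar z\) lies in the subspace of the new frame. It differs from \(\bar z\) only in the first two blocks, by at most
\[
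\sqrt2\sum_{j\ge2}\frac{j-1}{j!}\|u\|^j\le2\|u\|^2 .
\]
Now apply (a). The successive vectors \(u\) have total norm at most \(2\delta(T)\), which proves the last claim. □

**Proposition 3.2.**

(a) If \(T\) is a frame at a time \(\theta\ge0\) and \(\delta(T)\le1/4\), then \(\|\mathcal N_T\|\le\nu\). Moreover,
\[
\|u\|\le\nu\operatorname{dist}(U_u\bar z,\mathcal B_T)\qquad(u\in\mathbb V), \tag{3.2}
\]
\[
\delta(Te^{\sigma H})\le\delta(T)+2\sigma\|\mathcal N_T\|\qquad(0\le\sigma\le1). \tag{3.3}
\]

(b) For each \(\theta\ge0\) there is a central frame \(T(\theta)\). The point \(T(\theta)\bar z\) is unique, the frame is unique up to an orthogonal right factor, and
\[
\|T(\theta)^{-1}T(\theta')\|\le e^{5\nu|\theta-\theta'|}. \tag{3.4}
\]

**Proof.** First let \(T\) be central, with first block \(G\) and associated point \((\lambda,s)\). Put
\[
A_0=\langle\lambda^0,s\rangle+\langle\lambda,s^0\rangle,\qquad A_*=(\langle\lambda^*,s\rangle+\langle\lambda,s^*\rangle)/\tau .
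\]
Applying (3.1) to \((\lambda,s,1,\tau)-\tau z^0-(1-\tau)z^*\) gives
\[
A_0+(1-\tau)A_*\le r(1+\tau)+(1-\tau)\kappa .
\]
With \(y=G^{-1}\lambda^0\), we have \(A_0=\sqrt\tau\operatorname{tr}(y+y^{-1})\ge2r\sqrt\tau\). Hence \(A_0\le2r+\kappa\) and \(A_*\le r+\kappa\). For \(\tau=1\), the second bound holds because \(y=\mathbf 1\) and \(A_*=\kappa\).

The vectors \(\sqrt\tau\,T^{-1}z^0\) and \(T^{-1}z^*/\sqrt\tau\) lie in \(\mathcal B_T\) and end in \((\tau,1)\) and \((1,0)\). Their first two blocks lie in \(\mathcal K\), with total traces \(A_0\) and \(A_*\). If only \(\delta(T)\le1/4\), Proposition 3.1(b) shows that these parts have norms at most \(2A_0\) and \(2A_*\).

Use the two vectors to cancel the last two coordinates of \(z\), and apply Proposition 3.1(a). This gives \(\|\mathcal N_T\|\le1+2A_0+4A_*\le\nu\). Since \(\mathcal N_T\) vanishes on \(\mathcal B_T\) and maps \(U_u\bar z\) to \(-u\), (3.2) follows. Inequality (3.3) follows from \(\mathcal N_{Te^{\sigma H}}\bar z=\mathcal N_Te^{\sigma H}\bar z\) and \(\|e^{\sigma H}\bar z-\bar z\|\le2\sigma\).

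The frame \(e^{U_u}\) with \(u=\log\lambda^0\) is central at time \(0\). By (3.3) and centering, a central frame can be advanced by any time \(\sigma\le1/(8\nu)\). It changes by a right factor which, like its inverse, has norm at most \(e^{\sigma+4\nu\sigma}\). This gives existence and (3.4).

For two central frames at the same time, with first blocks \(G\) and \(G'\), (3.1) gives \(\operatorname{tr}(y+y^{-1})\le2r\) for \(y=G^{-1}G'\mathbf 1\). So \(y=\mathbf 1\), and \(G^{-1}G'\) is orthogonal. □

By Proposition 2.1(c), condition (1.4) is equivalent to the existence of \(\Gamma_0\in\mathcal G\) and a symmetric \(W_0\in H+\mathfrak g\) such that
\[
\|(\Gamma(\theta)^{-1}T(\theta))^{\pm1}\|\le\rho\quad(\theta\in I),\qquad\Gamma(\theta)=\Gamma_0e^{\theta W_0}. \tag{3.5}
\]
For compact \(I\), apply Lemma 2.4 to \(W_0\) and \(\Gamma_0^{-1}\mathcal B\). We call the resulting subintervals the *cells* of \(I\).

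We now define a long step. Let \(T'\) and \(T\) be frames at times \(\theta-\ell'\) and \(\theta\), where \(\ell'\ge\ell\ge1\). Let \(q\ge1\), \(\sigma_1=\ell/q\) and \(\sigma=\ell/q^2\).

**(L1)** Compute the polar decomposition \(T'^{-1}T=Q'e^{\ell'W'}\). Put \(V=H+U_v\) with \(v=\mathcal N_TH\bar z\). Let \(V_-\) be the part of \(V\) with negative frequencies relative to \(W'\), and put \(\Omega=W'+2V_-\).

**(L2)** Compute the polar decomposition \(e^{2\sigma_1\Omega}=Qe^{2\sigma_1W}\), and put \(M=e^{\sigma_1\Omega}e^{-\sigma_1W}\).

**(L3)** Take frequencies relative to \(W\). Let \(P(Z)\) be the orthogonal projector onto \(e^{-Z}\mathcal B_{TM}\), and let \(\bar P\) be the part of \(P(0)\) with frequencies \(|\alpha|\le1/(4\sigma)\). Let \(\pi\) be the orthogonal projection of the space of matrices onto \(\mathfrak f=\mathfrak f(W,\sigma)\). Starting from \(0\), apply \(\lceil\log_2(1+3\sigma\|W\|)\rceil\) Newton steps to
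\[
\Psi(Z):=\pi\big((I-\bar P)P(Z)\bar P\big)=0,\qquad Z\in\mathfrak f. \tag{3.6}
\]
Call the result \(\tilde Z\).

**(L4)** Put \(T^+=TMe^{\tilde Z}e^{\sigma W}M^{-1}\).

Since \(V_-=(V-W')_-\in\mathfrak g\), the matrices \(W',\Omega,W\) lie in \(H+\mathfrak g\). Thus \(M\in\mathcal G\), and \(T^+\) is a frame at time \(\theta+\sigma\).

Steps (L1) and (L2) locate the geodesic roughly. This is not enough, because a step of length \(\sigma\) can amplify an error of frequency \(\alpha\) by \(e^{\sigma|\alpha|}\). Equation (3.6) supplies the missing accuracy. It takes the role of the smooth reformulation in [3], with computable frequencies in place of index sets.

**Theorem 3.1.** There is an absolute constant \(c_0\) with the following property. Suppose that \([\theta-\ell',\theta+\ell]\) lies in a cell of a \(\rho\)-geodesic interval, and that
\[
\delta(T')\le1/4,\qquad\delta(T)\le1/(8\ell),\qquad q\ge(N\nu\rho)^{c_0}.
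\]
Then the Newton systems in (L3) are nonsingular, and \(\delta(T^+)\le1/4\).

**Proof.** We write \(\mathcal O(t)\) for a quantity of norm at most \((N\nu\rho)^ct\), and call it *bounded* if \(t=1\). These constants do not depend on \(q\). Hence each smallness requirement below holds once \(c_0\) is large enough.

*Part 1: \(\Omega\) approximates the generator of the geodesic.* Let \(S=\Gamma(\theta)^{-1}T\in\mathcal G\) and \(W_*=S^{-1}W_0S\in H+\mathfrak g\). We have \(\|S^{\pm1}\|\le2\rho\). By (3.4) and (3.5) on \([\theta-1,\theta]\), \(\|e^{\pm W_0}\|\le\rho^2e^{5\nu}\). So \(W_0\) and \(W_*\) are bounded.

Let \(P_0\) be the orthogonal projector onto \(\Gamma(\theta)^{-1}\mathcal B=S\mathcal B_T\). Lemma 2.4 gives
\[
e^{zW_0}P_0e^{-zW_0}=\mathcal O(1),\qquad|\operatorname{Re}z|\le\ell/(5N^3). \tag{3.7}
\]
By Cauchy's estimate, \([W_0,P_0]=\mathcal O(1/\ell)\). Since \(\operatorname{dist}(\bar z,\mathcal B_T)\le1/\ell\), it follows that \(\operatorname{dist}(W_*\bar z,\mathcal B_T)=\mathcal O(1/\ell)\). Also \(V\bar z\in\mathcal B_T\). Applying (3.2) to the symmetric part of \(W_*-V\in\mathfrak g\), we obtain
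\[
\tfrac12(W_*+W_*^T)=V+\mathcal O(1/\ell). \tag{3.8}
\]

The function \(f(z)=e^{zW_0}Se^{-zW'}\) has \(f(0)=S\) and \(f(\ell')=\Gamma(\theta-\ell')^{-1}T'Q'\). By Lemma 2.1, \(\|f(z)^{\pm1}\|\le2\rho\) for \(0\le\operatorname{Re}z\le\ell'\). With \(D=W_*-W'\),
\[
f(z)^{-1}f'(z)=e^{zW'}De^{-zW'}.
\]
At \(z=\ell'/2\) this is \(\mathcal O(1/\ell)\) by Cauchy's estimate. So the parts of \(D\) with zero and positive frequencies relative to \(W'\) are \(\mathcal O(1/\ell)\). Taking negative frequencies in (3.8) now gives \(D_-=2V_-+\mathcal O(1/\ell)\). Therefore
\[
\Omega=W_*+\mathcal O(1/\ell). \tag{3.9}
\]

*Part 2: \(TM\) is close to a frame whose subspace is almost invariant.* By (3.9), \(S\Omega S^{-1}=W_0+E\) with \(E\in\mathfrak g\) and \(\sigma_1E=\mathcal O(1/q)\). Lemma 2.3, with \(\sigma_1\) in place of \(\sigma\), gives \(X=\mathcal O(1/q)\) and \(E'\).

The matrix \(K(t)=e^{-tW_0}e^{t(W_0+E')}\) solves \(K'=(e^{-tW_0}E'e^{tW_0})K\). For \(|t|\le\sigma_1\) the coefficient has norm at most \(e\|E'\|_F\), so \(\|K(t)^{\pm1}\|\le2\). We also have
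\[
e^{-tW_0}e^{-X}Se^{t\Omega}=K(t)e^{-X}S,\qquad Me^{\sigma_1W}=e^{\sigma_1\Omega},\qquad Me^{-\sigma_1W}=e^{-\sigma_1\Omega}Q .
\]
Put \(S_1=e^{-X}SM\). These identities show that \(e^{-zW_0}S_1e^{zW}\) and its inverse are bounded at \(z=\pm\sigma_1\). By Lemma 2.1,
\[
(e^{-zW_0}S_1e^{zW})^{\pm1}=\mathcal O(1),\qquad|\operatorname{Re}z|\le\sigma_1 . \tag{3.10}
\]
In particular, \(S_1^{\pm1}\) and \(M^{\pm1}\) are bounded. Define
\[
T_*=\Gamma(\theta)S_1=TMe^{Z_*},\qquad Z_*=-(SM)^{-1}X(SM)=\mathcal O(1/q).
\]

The matrix \(\Pi=S_1^{-1}P_0S_1\) is a projector onto \(\mathcal B_{T_*}\). By (3.7) and (3.10), \(e^{zW}\Pi e^{-zW}\) is bounded for \(|\operatorname{Re}z|\le\sigma_1\). Since \(\sigma=\sigma_1/q\), Cauchy's estimate gives \(e^{\pm\sigma W}\Pi e^{\mp\sigma W}=\Pi+\mathcal O(1/q)\). The same holds for \(\Pi^T\).

For any projector \(\Pi\), the orthogonal projector onto its range is
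\[
\Pi(\Pi+\Pi^T-I)^{-1}. \tag{3.11}
\]
The inverse has norm at most \(1\), because \((\Pi+\Pi^T-I)^2=I+(\Pi-\Pi^T)(\Pi-\Pi^T)^T\). Hence \(P_*=P(Z_*)\) satisfies
\[
e^{\pm\sigma W}P_*e^{\mp\sigma W}=P_*+\mathcal O(1/q). \tag{3.12}
\]

From now on frequencies refer to \(W\). As in the argument of Combes and Thomas [17], we use the norm
\[
\|A\|_\sigma=\max_\pm\|e^{\pm\sigma W}Ae^{\mp\sigma W}\|_F .
\]
It is submultiplicative, is invariant under transposition, and dominates \(\|A\|_F\). It is not increased by \(\pi\). It is at most \(e\|A\|_F\) if \(A\) has only frequencies \(|\alpha|\le1/\sigma\).

For \(|\alpha|>1/(4\sigma)\) we have \(e^{\sigma|\alpha|}\le5(e^{\sigma|\alpha|}-1)\). By (3.12), the part of \(P_*\) with these frequencies is \(\mathcal O(1/q)\) in \(\|\cdot\|_\sigma\). Also \(P(0)=P_*+\mathcal O(1/q)\) in the Frobenius norm. Thus
\[
\|\bar P-P_*\|_\sigma=\mathcal O(1/q),\qquad e^{\pm\sigma W}\bar Pe^{\mp\sigma W}=\bar P+\mathcal O(1/q). \tag{3.13}
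\]

*Part 3: nonsingularity.* Write the central frame \(T_\infty\) as \(T_*S_2\). Then \(S_2^{\pm1}\) are bounded and \(S_2\bar z\in\mathcal B_{T_*}\).

Let \(Y\in\mathfrak g\) be nilpotent, and put \(Y'=S_2^{-1}YS_2\in\mathfrak g\). Since \(\operatorname{tr}(Y'^2)=0\), the symmetric and skew-symmetric parts of \(Y'\) have equal Frobenius norms. So (3.2) gives \(Y'=\mathcal O(\operatorname{dist}(Y'\bar z,\mathcal B_{T_\infty}))\), and therefore
\[
Y=\mathcal O(\|(I-P_*)YP_*\|_F). \tag{3.14}
\]

Each \(Z\in\mathfrak f\) is the sum of its positive and negative frequency parts \(Z_\pm\), which are nilpotent. The matrices \((I-\bar P)Z_\pm\bar P\) still have only positive, respectively negative, frequencies. They are therefore orthogonal. Together with (3.13), this shows that (3.14) holds for all \(Y\in\mathfrak f\).

Let \(\mathcal AY=\pi((I-\bar P)Y\bar P)\). For \(Z\in\mathfrak f\),
\[
\langle\mathcal AZ,Z\rangle=\|(I-P_*)ZP_*\|_F^2+\mathcal O(\|Z\|_F^2/q).
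\]
So \(\mathcal A|_{\mathfrak f}\) has a bounded inverse in the Frobenius norm. Conjugating \(\mathcal A\) by \(Y\mapsto e^{\pm\sigma W}Ye^{\mp\sigma W}\) changes it by \(\mathcal O(1/q)\), by (3.13). Hence the inverse is also bounded in \(\|\cdot\|_\sigma\).

For an orthogonal projector \(P\), let \(\mathcal P(P,Y)\) be the orthogonal projector onto \(e^{-Y}\operatorname{range}P\). It is given by (3.11) with \(\Pi=e^{-Y}Pe^Y\), and its derivative at \(Y=0\) is
\[
Y\mapsto-(I-P)YP-PY^T(I-P). \tag{3.15}
\]
Suppose that \(P\) is bounded in one of our two norms. Since \((2P-I)^{-1}=2P-I\), the Neumann series shows that the second derivative of \(\mathcal P(P,\cdot)\) is bounded in that norm on a ball of radius \((N\nu\rho)^{-c}\).

Now \(\Psi(0)=\mathcal O(1/q)\) and \(\Psi'(0)=-\mathcal A|_{\mathfrak f}+\mathcal O(1/q)\). Lemma 2.2 applies in the Frobenius norm. So the Newton steps are well defined and converge to a zero \(\hat Z\), which is unique in a ball of radius \((N\nu\rho)^{-c}\). The number of steps in (L3) gives
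\[
\tilde Z-\hat Z=\mathcal O(e^{-2\sigma\|W\|}/q). \tag{3.16}
\]

*Part 4: the zero is accurate at every frequency.* For small \(Y\in\mathfrak g\), put \(Z(Y)=\log(e^{Z_*}e^Y)\in\mathfrak g\). Then \(P(Z(Y))=\mathcal P(P_*,Y)\). Consider
\[
\tilde\Psi(Y)=\pi\big((I-\bar P)\mathcal P(P_*,Y)\bar P\big)+(I-\pi)Z(Y)
\]
as a map on \((\mathfrak g,\|\cdot\|_\sigma)\). The second term has only frequencies \(|\alpha|\le1/\sigma\), so Frobenius estimates suffice for it. Thus \(\tilde\Psi''\) is bounded on a ball of radius \((N\nu\rho)^{-c}\).

The matrix \((I-\bar P)\bar P^2\) has only frequencies \(|\alpha|\le3/(4\sigma)\), so \(\pi\) annihilates it. By (3.13) and (3.15), in the norm \(\|\cdot\|_\sigma\),
\[
\tilde\Psi(0)=\mathcal O(1/q),\qquad\tilde\Psi'(0)=-\mathcal A+(I-\pi)+\mathcal O(1/q).
\]
The operator \(-\mathcal A+(I-\pi)\) is block triangular on \(\mathfrak g\), with diagonal blocks \(-\mathcal A|_{\mathfrak f}\) and the identity. Its inverse is bounded by Part 3. Lemma 2.2 gives a zero \(Y\) of \(\tilde\Psi\) with \(\|Y\|_\sigma=\mathcal O(1/q)\).

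The two terms of \(\tilde\Psi(Y)\) are orthogonal, so both vanish. Thus \(Z(Y)\) lies in \(\mathfrak f\), solves (3.6), and is \(\mathcal O(1/q)\). By uniqueness, \(Z(Y)=\hat Z\). With (3.16) we conclude that
\[
J:=e^{-\sigma W}e^{-Z_*}e^{\tilde Z}e^{\sigma W}=I+\mathcal O(1/q).
\]

*Part 5: the new frame.* We have \(T=T_*e^{-Z_*}M^{-1}\) and \(T^+=T_*e^{\sigma W}JM^{-1}\). Any \(y\in\mathcal B_T\) has the form \(Me^{Z_*}y_*\) with \(y_*\in\mathcal B_{T_*}\). By (3.12), the vector
\[
y^+=MJ^{-1}(e^{-\sigma W}P_*e^{\sigma W})y_*\in\mathcal B_{T^+}
\]
satisfies \(y^+-y=\mathcal O(\|y\|/q)\).

Take \(y=z+U_u\bar z\) with \(u=\mathcal N_Tz\). Then \(\mathcal N_{T^+}z-\mathcal N_Tz=\mathcal N_{T^+}(y-y^+)\). Hence \(\mathcal N_{T^+}-\mathcal N_T=\mathcal O(\|\mathcal N_{T^+}\|/q)\). Since \(\|\mathcal N_T\|\le\nu\), this difference is \(\mathcal O(1/q)\). So \(\delta(T^+)\le1/8+\mathcal O(1/q)\le1/4\). □

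## 4. A modified Newton method

The algorithm tries the long step for all dyadic values of \(\ell\) and \(q\), and keeps a short step as a safeguard.

**Algorithm 4.1.**

**Data.** The starting point and \(\varepsilon\in(0,1/16]\). Put \(\Theta=\frac12\log(1/\varepsilon)\).

**Step 1.** Set \(j=0\), \(\theta_0=0\) and \(T_0=e^{U_u}\) with \(u=\log\lambda^0\).

**Step 2.** If \(\theta_j\ge\Theta\), put \(u=\mathcal N_{T_j}\bar z\), return \((\lambda,s,1,\tau)=e^{-\theta_j}T_j(\bar z+U_u\bar z)\), and stop.

**Step 3.** Form the following candidates.

- The short step \(T_je^{\sigma H}\) with \(\sigma=1/(16\|\mathcal N_{T_j}\|)\).
- For all \(\ell,q\in\{1,2,4,\dots\}\) with \(q^2\le\ell\le\theta_j\), the frame \(T^+\) of (L1)–(L4). Here \(T=T_j\), and \(T'\) is the latest iterate whose time is at most \(\theta_j-\ell\). A trial that meets a singular Newton system is discarded.

**Step 4.** Among the candidates with \(\delta\le1/4\), take one with the largest time \(\theta_{j+1}\). Center it until \(\delta\le1/(8+8\theta_{j+1})\), and call the result \(T_{j+1}\).

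**Step 5.** Increase \(j\) by one and return to Step 2.

**Theorem 4.1.** Let \(F,g,h\) be affine, let \(F\) be monotone, and let (1.2) be solvable.

(i) Algorithm 4.1 stops after at most \(\lceil16\nu\Theta\rceil\) iterations. Its output satisfies \(\tau\le\varepsilon\) and \(\lambda,s\in\operatorname{int}\mathcal K\). For some \(x,\mu\), found from one linear system,
\[
R(x,\mu,\lambda,s)=\tau R^0,\qquad\langle\lambda,s\rangle\le r\tau,\qquad\|\phi_{FB}(\lambda,s)\|^2\le2r\tau .
\]

(ii) Once a basis of \(\mathcal B\) is known, each iteration takes at most \((m\log(2+\nu\Theta))^c\) operations.

(iii) Every \(\rho\)-geodesic interval \(I\subseteq[0,\Theta]\) contains at most \((m\nu\rho)^c\log(2+|I|)\) of the times \(\theta_j\). If \(k\) such intervals cover \([0,\Theta]\), the number of iterations is at most
\[
(m\nu\rho)^c\,k\log\log(1/\varepsilon).
\]

**Proof.** We have \(1/\sqrt2\le\|\mathcal N_{T_j}\|\le\nu\) and \(\delta(T_j)\le1/8\). By (3.3), the short step is always admissible, and it has length at least \(1/(16\nu)\). The output lies in \(\mathcal B\), with \(\|u\|<1\) and \(\langle\lambda,s\rangle=\tau(r-\|u\|^2)\). The element \(y=\sqrt{\lambda^2+s^2}\) satisfies \(y\succeq\lambda\) and \(y\succeq s\), so
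\[
\|\lambda+s-y\|^2=2\langle\lambda,s\rangle-2\langle\lambda,y-\lambda\rangle-2\langle s,y-s\rangle\le2\langle\lambda,s\rangle .
\]
This proves (i).

There are \(O(\log^2(2+\Theta))\) trials in an iteration. In each of them, (3.4) gives \(\|W'\|\le5\nu+2\), and (L2) gives \(\|W\|\le\|\Omega\|=O(\sqrt m\,\nu)\). So a trial needs \(O(\log(2+m\nu\Theta))\) Newton steps in at most \(m^2\) unknowns. The derivatives of the exponential are obtained from exponentials of block triangular matrices. Centering converges quadratically. This proves (ii).

For (iii), we may take \(I\) closed. Let \([a,b]\) be one of its at most \(N^2\) cells, and let \(\theta'\) be the first iterate time in it. Let \(q\) be the least power of two with \(q\ge(N\nu\rho)^{c_0}\). For \(\theta_j\in[\theta',b]\) put
\[
d_j=\min(\theta_j-\theta',\,b-\theta_j).
\]
Because of the short step, only \(O(\nu q^2)\) iterates have \(d_j<2q^2\).

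For any other iterate, take a power of two \(\ell\in(d_j/2,d_j]\). The pair \((\ell,q)\) is tried in Step 3, and the time of its frame \(T'\) is at least \(\theta'\). Theorem 3.1 applies, so
\[
\theta_{j+1}-\theta_j\ge d_j/(2q^2).
\]
In the first half of \([\theta',b]\), the distance from \(\theta'\) therefore grows by a factor at least \(1+1/(2q^2)\). In the second half, the distance to \(b\) is multiplied by at most \(1-1/(2q^2)\). So the cell contains \(O(\nu q^2+q^2\log(2+|I|))\) iterates. Summing over the cells proves (iii). □

We next compare the algorithm with other path-following methods. For \(\beta\in(0,1]\), the wide neighborhood \(\mathcal W(\beta)\) consists of the pairs \(\lambda,s\in\operatorname{int}\mathcal K\) such that
\[
R(x,\mu,\lambda,s)=0\ \text{ for some }x,\mu,\qquad\lambda\succeq\beta\,\frac{\langle\lambda,s\rangle}{r}\,s^{-1}.
\]
We call \(\langle\lambda,s\rangle/r\) the mean gap.

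**Theorem 4.2.** In the setting of Theorem 4.1, let \(R^0=0\). Suppose that a polygonal curve with \(k\) segments lies in \(\mathcal W(\beta)\) and joins \((\lambda^0,s^0)\) to a point with mean gap at most \(\varepsilon\). Then Algorithm 4.1 stops after at most
\[
(2m/\beta)^c\,k\log\log(1/\varepsilon)
\]
iterations.

The curve may come from any method that moves along straight search directions inside \(\mathcal W(\beta)\). It may even be chosen with knowledge of the solution.

**Proof.** Write \((\lambda_\tau,s_\tau)\) for the central point with parameter \(\tau\). Let \((\lambda,s)\in\mathcal W(\beta)\) have mean gap \(\tau'\). By (3.1),
\[
\langle\lambda,s_\tau\rangle+\langle\lambda_\tau,s\rangle\le r(\tau+\tau').
\]
Proposition 2.1(d) gives
\[
\lambda\preceq r(1+\tau'/\tau)\lambda_\tau,\qquad s\preceq r(1+\tau'/\tau)s_\tau. \tag{4.1}
\]
If \(\tau'=\tau\), we invert these inequalities and use the definition of \(\mathcal W(\beta)\) to get
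\[
\frac{\beta}{2r}\lambda_\tau\preceq\lambda\preceq2r\lambda_\tau,\qquad\frac{\beta}{2r}s_\tau\preceq s\preceq2rs_\tau. \tag{4.2}
\]

Consider a segment with ends \((\lambda',s')\) and \((\lambda'',s'')\), whose mean gaps are \(\tau_1\ge\tau_2\). The point with weight \(t\) on the first end has mean gap
\[
t^2\tau_1+t(1-t)\gamma+(1-t)^2\tau_2
\]
for some \(\gamma\ge0\). Let \(4\tau_2\le\tau\le\min(1,\tau_1/4)\), and choose \(t\) so that this gap equals \(\tau\). Then \(t\le1/2\), and
\[
t^2\tau_1\le\tau,\qquad t\gamma\le2\tau,\qquad t^2\tau_1+t\gamma\ge3\tau/4 .
\]
So \(t\) is within a factor \(2\) of \(t(\tau)=\min(\sqrt{\tau/\tau_1},\,\tau/\gamma)\), where \(\tau/0=\infty\).

Write \(\lambda''=G\mathbf 1\) with \(G\in\mathcal G_0\), and take a spectral decomposition \(G^{-1}\lambda'=\sum_{i=1}^ra_iu^{(i)}\). By (4.2), \(\lambda_\tau\) is within a factor \(8r/\beta\) of
\[
G\sum_{i=1}^r\max(1,t(\tau)a_i)\,u^{(i)} .
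\]
The logarithms of these coefficients are piecewise affine in \(\theta\), with at most \(r+1\) breakpoints in all. On each of the remaining ranges \([\tau_2,4\tau_2]\) and \([\tau_1/4,\tau_1]\), (4.1) shows that \(\lambda_\tau\) is constant up to a factor \(5r\).

The ranges \([\tau_2,\tau_1]\) of the \(k\) segments cover \([\varepsilon,1]\). Hence \([0,\Theta]\) is covered by \(k(r+4)\) intervals that are \((8r/\beta)\)-geodesic. Since \(\nu\le1+14r\), Theorem 4.1(iii) gives the result. □

General algorithms of real algebraic geometry also depend doubly logarithmically on \(1/\varepsilon\), at a cost exponential in the dimension [18]. The last theorem shows that Algorithm 4.1 has this dependence uniformly in the data.

**Theorem 4.3.** For all \(m\) and \(\bar\nu\) there is a constant \(C(m,\bar\nu)\) such that Algorithm 4.1 stops within \(C(m,\bar\nu)\log\log(1/\varepsilon)\) iterations on every problem as in Theorem 4.1 with \(\nu\le\bar\nu\). If \(R^0=0\), the constant depends only on \(m\).

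**Proof.** There are finitely many Euclidean Jordan algebras of dimension \(m\), so we fix one. In this proof, "bounded" and "comparable" refer to constants that depend only on \(m\) and \(\bar\nu\).

By Theorem 4.1, it suffices to cover \([0,\Theta]\) by a bounded number of \(\rho\)-geodesic intervals with bounded \(\rho\). Intervals of bounded length have this property, by (3.4). To *split* will mean to cut into a bounded number of intervals and to set aside some of bounded length. We use the standard uniform finiteness properties of semialgebraic families [19].

Let \(f\) belong to a fixed semialgebraic family of functions of \(\tau=e^{-2\theta}\). We need two facts.

(S1) *After splitting, on each interval \(f\) is \(C^1\), and either \(f=0\) or \(|f|\) is comparable to \(ae^{\alpha\theta}\), with \(a>0\) and \(\alpha\) in a fixed finite set.*

Indeed, \(f\) satisfies a nontrivial polynomial equation \(\sum_ip_i(\tau)f^i=0\) of bounded degree. Each nonzero \(|p_i|\) is piecewise comparable to a monomial wherever \(\tau\) is not within a factor \(2\) of the modulus of one of its roots. Where \(f\ne0\), the two largest terms of the equation are comparable, so \(|f|\) is comparable to some \(|p_i/p_j|^{1/(j-i)}\). The pair \((i,j)\) changes a bounded number of times.

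(S2) *After splitting, on each interval there is a constant \(b\) such that \(|f-b|\) is at most a bounded multiple of \(|df/d\theta|\).*

To see this, apply (S1) to \(df/d\theta\). If the derivative vanishes, there is nothing to prove. If \(\alpha\ne0\), integrate from the end where \(e^{\alpha\theta}\) is smaller. If \(\alpha=0\), then \(|f(\theta)-f(\theta')|\) is comparable to \(a(\theta-\theta')\), where \(\theta'\) is the left endpoint. By (S1) for the family of functions \(f-\text{const}\), this is possible only on an interval of bounded length.

Now let \(X(\theta)\) be the lower triangular Cholesky factor of \(T(\theta)T(\theta)^T\) in a fixed orthonormal basis. It differs from \(T(\theta)\) by an orthogonal right factor. By Propositions 2.1(c) and 3.2(b), its entries are semialgebraic in \(\tau\) and a basis of \(\mathcal B\). Where it is defined, \(K=X^{-1}dX/d\theta\) is triangular, and its symmetric part is bounded by (3.4). So \(K\) is bounded.

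We claim that after splitting, and after multiplying \(X\) on the left by a constant unit lower triangular matrix on each interval, all ratios \(X_{ij}/X_{ii}\) are bounded. We use induction on \(i-j\). We have
\[
\frac d{d\theta}\frac{X_{ij}}{X_{jj}}=\frac1{X_{jj}}\sum_{j<l\le i}X_{il}K_{lj},
\]
and by induction this is at most a bounded multiple of \(X_{ii}/X_{jj}\) in modulus. By (S2), \((X_{ij}-bX_{jj})/X_{ii}\) is bounded for a constant \(b\).

Subtract \(b\) times row \(j\) from row \(i\). This changes only the entries \((i,j')\) with \(j'\le j\), and it leaves \(K\) unchanged. The constant \(b\) becomes one more parameter of the semialgebraic family. The claim follows.

Apply (S1) to the diagonal entries. On each remaining interval we obtain a constant invertible matrix \(X_0\) and a diagonal matrix \(W_1\) such that \(e^{-\theta W_1}X_0^{-1}T(\theta)\) and its inverse are bounded.

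By the polar decomposition, there is a curve \(\Gamma(\theta)=\Gamma_0e^{\theta W_0}\) of the form used in (3.5) that agrees with \(T(\theta)\) at both ends of the interval, up to orthogonal right factors. By Lemma 2.1, \(e^{-\theta W_1}X_0^{-1}\Gamma(\theta)\) and its inverse are bounded on the whole interval. Hence (3.5) holds with bounded \(\rho\). □

## 5. An illustrative example

The following chain of second-order cones is of the type used by Sturm [20] for error bounds. It shows that Theorem 4.1 can be exponentially stronger than Theorem 4.2.

**Example 5.1.** Identify the three-dimensional second-order cone with the cone of positive semidefinite \(2\times2\) matrices. For \(p\ge2\), consider (1.1) with \(x=(x_0,\dots,x_p)\), \(F(x)=(1,0,\dots,0)\) and the constraints
\[
s_i=\begin{pmatrix}1&x_i\\x_i&x_{i-1}\end{pmatrix}\succeq0,\qquad i=1,\dots,p .
\]
The feasible central path minimizes \(x_0-\tau\sum_i\log d_i\), where \(d_i=x_{i-1}-x_i^2\). We start at its point with \(\tau=1\). The stationarity conditions are
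\[
d_1=\tau,\qquad2x_id_{i+1}=d_i\quad(1\le i<p),\qquad x_p=0 .
\]
By scaling and uniqueness, \(x_i=b_i\tau^{2^{-i}}\) with \(b_i>0\) for \(i<p\). For \(i\ge2\) we have \(\lambda_i=\tau s_i^{-1}\to0\), while \(s_i\) tends to a nonzero boundary point. So strict complementarity fails in \(p-1\) blocks, and the smallest positive exponent is \(2^{1-p}\).

The numbers \(a_i=x_{i-1}/d_i\) satisfy \(a_p=1\) and \(a_i=1+a_{i+1}/2\). Hence \(a_i<2\), that is, \(x_i^2<x_{i-1}/2\). It follows that \(\lambda_i\) is within a factor \(4\) of \(\operatorname{diag}(\tau,\tau/x_{i-1})\). The whole path is therefore \(4\)-geodesic, and Algorithm 4.1 needs at most \(p^c\log\log(1/\varepsilon)\) iterations.

Now take any segment in \(\mathcal W(\beta)\) whose ends have mean gaps \(\tau_1>\tau_2\), and put \(\omega=2r/\beta=4p/\beta\). In this example both the mean gap and \(x_1\) are affine along the segment. The central path exists for all \(\tau>0\), and (4.2) shows that \(x_1\) is within a factor \(\omega\) of \(b_1\sqrt\tau\) at a point with mean gap \(\tau\). At \(\tau=\sqrt{\tau_1\tau_2}\) the first end has weight at most \(\sqrt{\tau_2/\tau_1}\). Thus
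\[
\omega^{-1}(\tau_1\tau_2)^{1/4}\le2\omega\sqrt{\tau_2},\qquad\text{that is,}\qquad\tau_1/\tau_2\le16\omega^8 .
\]
Every polygonal curve in \(\mathcal W(\beta)\) therefore needs at least \(\log(1/\varepsilon)/\log(16\omega^8)\) segments to reduce the mean gap from \(1\) to \(\varepsilon\).

## 6. Conclusions

We have given a globally convergent Newton method for monotone affine variational inequalities over symmetric cones with a solvable KKT system. It crosses each nearly geodesic arc of the central path at a cost logarithmic in its length, see Theorem 4.1. The main tool is the auxiliary equation (3.6), whose nonsingularity along such arcs follows from monotonicity, see Theorem 3.1. From a feasible central start, the iteration count is within a factor \(\mathrm{poly}(m,1/\beta)\log\log(1/\varepsilon)\) of the number of segments of any polygonal curve that reaches the same gap in the wide neighborhood. It is also at most \(C(m)\log\log(1/\varepsilon)\), see Theorems 4.2 and 4.3.

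The results have limits. Central paths can make exponentially many turns even for linear programs [21], and we do not claim that \(C(m)\) is polynomial. The exponents \(c\) have not been optimized, and no bit complexity or numerical performance is asserted. For linear programs, the bound of [10] is sharper than Theorem 4.2. Nonlinear data, and a logarithmic dependence on \(\rho\), remain open.
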